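# A one-inequality proof of asymptotic normality and Wilks' theorem for augmented two-step estimating equations with complex survey data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized empirical likelihood (GEL) with Neyman orthogonal estimating functions gives design-based inference on finite population parameters that involve nuisance functionals. The main result of Zhao and Wu (2023) gives the limit laws of the resulting estimator and ratio statistic. Like the standard proofs for nonsmooth moments, their proof obtains rates for the Lagrange multiplier, the sample moments and the estimator, and then passes to an auxiliary saddle-point problem. We replace these stages by one inequality, obtained by evaluating the GEL criterion at a single bounded multiplier. It yields both limit laws at once, with no preliminary rate of convergence. The original proof also uses three properties of the sample moments that are missing from the printed hypotheses. We assume them in a weaker form, show that the result is false if any one of them is left out, and verify them for Lorenz curves and quantile shares.

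## 1. Introduction

Many quantities estimated from surveys solve estimating equations that contain an unknown quantile, distribution function or regression function. Empirical likelihood (Owen, 1988; Qin and Lawless, 1994) can be applied after plugging in an estimate of this nuisance functional, but the first step then alters the limit law of the ratio statistic (Hjort et al., 2009; Zhao et al., 2020). Orthogonal estimating functions remove that effect (Chernozhukov et al., 2018; Bravo et al., 2020). Zhao and Wu (2023), hereafter ZW, developed this approach for complex surveys and the whole generalized empirical likelihood (GEL) family. Their main result has two parts: asymptotic normality of the estimator (their Theorem 3.2) and the limit law of the ratio statistic (their Theorem 3.3), which contains Wilks' theorem. All our references to ZW are to the arXiv version of February 2023.

The established proof of such results has several stages. Newey and Smith (2004) show that the Lagrange multiplier exists and find its order. They then bound the sample moments at the estimator by trying two shrinking multipliers in turn. For nonsmooth moments, Parente and Smith (2011) continue in the manner of Pakes and Pollard (1989). They derive a root-$n$ rate for the estimator, solve a quadratic saddle-point problem, and show that the estimator is close to its solution. ZW follow this route. Recent proofs for empirical likelihood, such as that of Gao et al. (2026), complete a square in the profiled criterion, but they too need the root-$n$ rate first.

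We show that no preliminary rate is needed. The profiled criterion is a supremum over multipliers, so every multiplier bounds it from below. We exhibit a bounded multiplier for which this bound is the minimum of the limiting problem plus a penalty on the distance between the estimator and its linear approximation. The definition of the estimator forces the penalty to vanish. This identifies the estimator and the minimum of the criterion simultaneously. The argument covers every GEL criterion, over-identified and nonsmooth equations, approximate minimizers, slow first-step estimators and general designs with random sample size.

One qualification is unavoidable. The two theorems of ZW are false under their printed hypotheses alone. Their proof also uses stochastic equicontinuity, convergence of the sample second-moment matrix, and a bound on the largest summand. We list weakened forms of these as Conditions E1–E3 and prove that none can be omitted. Thus we obtain the full conclusions of ZW from no more than their own proof uses.

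Several ingredients are borrowed. Trying a chosen multiplier is the device of Newey and Smith (2004, Lemma A3), who use it to obtain a rate. Comparing the estimator with the minimizer of a linearized problem is the method of Pakes and Pollard (1989), and the form of our error terms goes back to Huber (1967). The linearization in Lemma 1 is the usual one for two-step estimators (Chen et al., 2003; ZW). Lemma 2 is the concavity argument of Hjort and Pollard (1993), applied to empirical likelihood by Hjort et al. (2009). What is new, to our knowledge, is the multiplier (2.6) and the resulting inequality (B.4).

Section 2 fixes the notation and explains the multiplier, and Section 3 states the theorems. Section 4 gives examples and counterexamples for E1–E3, Section 5 treats particular designs, and Section 6 compares the proofs. Appendix A lists the remaining conditions. Appendix B contains the whole proof, which uses no lemma from the works above.

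## 2. Proposed Method of Proof

### 2.1. Preliminaries

A sample $\mathcal S$ with inclusion probabilities $\pi_i$ and expected size $n_B$ is drawn from fixed values $Z_1,\dots,Z_N$. Limits are taken along a sequence of populations with $N\to\infty$ and $n_B\to\infty$, and all probabilities refer to the design. We write "w.p.a.1" for "with probability approaching one", $a^{\otimes2}=aa^\top$, and $\|\cdot\|$ for the Euclidean or operator norm. For a random $a>0$, $o_p(a)$ means $a\cdot o_p(1)$, and likewise for $O_p(a)$.

The parameter is $\theta_N\in\Theta\subset\mathbb R^p$. The nuisance functional $\varphi_N$ lies in a function space $\Psi$ with supremum norm $\|\cdot\|_\Psi$, and $\hat\varphi$ is its first-step estimator. Elements of $\Psi$ may depend on $\theta$, in which case derivatives in $\theta$ are total derivatives. Let $\Theta(\delta)$ and $\Psi(\delta)$ be the closed $\delta$-neighbourhoods of $\theta_N$ in $\Theta$ and of $\varphi_N$ in $\Psi$.

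The augmented estimating function $\psi=g+\Xi$ takes values in $\mathbb R^r$, $r\ge p$. Here $g$ is the original estimating function and $\Xi$ is the first-step correction of Condition A6. Put

$$
\mathbb U_N(\theta,\varphi)=\frac1N\sum_{i=1}^N\psi(Z_i,\theta,\varphi),\qquad
\hat{\mathbb U}_N(\theta,\varphi)=\frac1N\sum_{i\in\mathcal S}\pi_i^{-1}\psi(Z_i,\theta,\varphi),
$$

$$
\hat W_N(\theta,\varphi)=\frac{n_B}{N^2}\sum_{i\in\mathcal S}\pi_i^{-2}\psi(Z_i,\theta,\varphi)^{\otimes2},\qquad
W_2=\frac{n_B}{N^2}\sum_{i=1}^N\pi_i^{-1}\psi(Z_i,\theta_N,\varphi_N)^{\otimes2},
$$

and $\Omega=n_B\operatorname{Var}\{\hat{\mathbb U}_N(\theta_N,\varphi_N)\}$. Let $\Gamma_2(\theta,\varphi)$ be the derivative in $\theta$ of the limit $\mathbb U$ of $\mathbb U_N$. Write $\Gamma_2=\Gamma_2(\theta_N,\varphi_N)$ and $\Sigma_2=(\Gamma_2^\top W_2^{-1}\Gamma_2)^{-1}$.

Let $\rho$ be concave on an open interval containing $0$ and twice differentiable at $0$, with $\rho'(0)=\rho''(0)=-1$. Setting $\rho=-\infty$ outside this interval preserves concavity and enforces the usual restriction on the multiplier. The profiled GEL criterion is

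$$
\ell_N(\theta)=\sup_{\eta\in\mathbb R^r}\sum_{i\in\mathcal S}\Big\{\rho\big(\eta^\top\pi_i^{-1}\psi(Z_i,\theta,\hat\varphi)\big)-\rho(0)\Big\}.\tag{2.1}
$$

A GEL estimator is any $\hat\theta\in\Theta$ with

$$
\ell_N(\hat\theta)\le\inf_{\theta\in\Theta}\ell_N(\theta)+o_p(1),\tag{2.2}
$$

and the ratio statistic is $T_N(\theta)=2\{\ell_N(\theta)-\ell_N(\hat\theta)\}$.

### 2.2. A single bounded multiplier

The substitution $\eta=-n_B^{1/2}N^{-1}W_2^{-1/2}\lambda$ turns (2.1) into $\ell_N(\theta)=\sup_\lambda F(\theta,\lambda)$, where

$$
F(\theta,\lambda)=\sum_{i\in\mathcal S}\big\{\rho(-\lambda^\top x_i(\theta))-\rho(0)\big\},\qquad
x_i(\theta)=\frac{n_B^{1/2}}{N\pi_i}W_2^{-1/2}\psi(Z_i,\theta,\hat\varphi).\tag{2.3}
$$

In the same coordinates, put

$$
\xi=n_B^{1/2}W_2^{-1/2}\hat{\mathbb U}_N(\theta_N,\varphi_N),\qquad G=W_2^{-1/2}\Gamma_2,\qquad \hat h=n_B^{1/2}(\hat\theta-\theta_N).
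$$

The least squares problem $\min_h\|\xi+Gh\|$ has solution $h^*$ and residual $e$, where

$$
h^*=-(G^\top G)^{-1}G^\top\xi,\qquad e=\xi+Gh^*,\qquad G^\top e=0.\tag{2.4}
$$

The quantity to be shown negligible is $v=G(\hat h-h^*)$. By (2.4),

$$
\xi+G\hat h=e+v,\qquad e^\top v=0.\tag{2.5}
$$

For bounded $\lambda$, Lemma 1 approximates $F(\hat\theta,\lambda)$ by $\lambda^\top(e+v)-\frac12\|\lambda\|^2$. The maximizer $e+v$ of this quadratic cannot be inserted, because $v$ is not yet known to be bounded. This is why the usual proofs begin with rates. A lower bound does not need the maximizer, however, and we insert

$$
\lambda=e+u,\qquad u=\frac{v}{1+\|v\|}.\tag{2.6}
$$

This multiplier has norm at most $\|e\|+1$, however large $v$ is. The part $e$ produces the minimum value $\frac12\|e\|^2$ of the limiting problem. The orthogonal part $u$ adds at least $\frac12(1+\|v\|)\|u\|^2$, while the approximation error is only $o_p(1+\|v\|)$.

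## 3. Main Results

We keep the labels of ZW for their conditions. Conditions A1 and A6–A8 are in Appendix A. Below, $\delta_N$ is an arbitrary positive sequence tending to zero, and $(\theta,\varphi)$ and $(\theta',\varphi')$ range over the sets indicated.

**B1.** $\mathbb U_N-\mathbb U\to0$ uniformly on $\Theta\times\Psi(\delta_N)$. Moreover, (i) $\Gamma_2(\theta,\varphi)$ exists for $\theta$ in a neighbourhood $\Theta(\delta)$, is continuous at $\theta_N$ and has rank $p$; (ii) for the limiting nuisance value $\varphi_0$, $\mathbb U(\cdot,\varphi_0)$ has a unique root; (iii) $\mathbb U(\theta,\cdot)$ is continuous at $\varphi_0$.

**B3.** (i) $(\mathbb U_N-\mathbb U)(\theta,\varphi)-(\mathbb U_N-\mathbb U)(\theta',\varphi')=o(N^{-1/2})$ uniformly on $\Theta(\delta_N)\times\Psi(\delta_N)$. (ii) For every $\delta>0$, $\operatorname{Var}\{\hat{\mathbb U}_N(\theta,\varphi)-\hat{\mathbb U}_N(\theta',\varphi')\}\le c\delta/n_B$ on $\Theta(\delta)\times\Psi(\delta)$.

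**B4.** $\|\mathbb U(\theta,\varphi)-\mathbb U(\theta,\varphi')\|\le c\|\varphi-\varphi'\|_\Psi^2$ on $\Theta(\delta_N)\times\Psi(\delta_N)$.

Three conventions are implicit in the statements and proofs of ZW, and we adopt them throughout.

**S1.** The matrices $\Gamma_2$, $W_2$ and $\Omega$ converge, the first to a matrix of rank $p$ and the second to a positive definite matrix. In limit laws these symbols denote the limits.

**S2.** For large $N$, $\Theta$ contains a ball of fixed radius about $\theta_N$. The continuity in B1(i) holds along the sequence of populations: $\sup_{\theta\in\Theta(\delta_N)}\|\Gamma_2(\theta,\varphi_N)-\Gamma_2\|\to0$.

**S3.** The values $\psi(Z_i,\theta_N,\varphi_N)$ have population mean zero, and the central limit theorem A8(ii) applies to them:

$$
n_B^{1/2}\hat{\mathbb U}_N(\theta_N,\varphi_N)\xrightarrow{\mathcal L}N(0,\Omega).\tag{3.1}
$$

The last three conditions are those missing from the printed hypotheses. They concern any sample-dependent $\bar\theta\in\Theta$ with $\bar\theta-\theta_N=o_p(1)$, and we write $\bar h=n_B^{1/2}(\bar\theta-\theta_N)$.

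**E1.** $n_B^{1/2}\{(\hat{\mathbb U}_N-\mathbb U_N)(\bar\theta,\hat\varphi)-(\hat{\mathbb U}_N-\mathbb U_N)(\theta_N,\varphi_N)\}=o_p(1+\|\bar h\|)$.

**E2.** $\hat W_N(\bar\theta,\hat\varphi)-W_2=o_p(1+\|\bar h\|)$.

**E3.** $\max_{i\in\mathcal S}\|\psi(Z_i,\bar\theta,\hat\varphi)\|=o_p(n_B^{1/2})$.

Each follows from something used in the proof of ZW.

- In proving their Lemma A4 and Theorem 3.2, they take $\hat{\mathbb U}_N-\mathbb U_N$ to be stochastically equicontinuous. This gives E1 with the smaller error $o_p(1)$. They attribute it to B3, but B3(ii) controls only non-random arguments.
- In proving their Lemmas A4 and A3, they take $\hat W_N-W_2$ to be $o_p(1)$ on root-$n_B$ neighbourhoods, and $\hat W_N$ to be $O_p(1)$ uniformly. To deduce E2, use the first property when $\|\bar h\|\le M$ and the second when $\|\bar h\|>M$, and let $M\to\infty$.
- Their Lemmas A1–A3 assume their Condition B2(i), that $\max_{i\in\mathcal S}\sup_{\theta,\varphi}\|\psi(Z_i,\theta,\varphi)\|=o_p(n_B^{1/\alpha})$ for some $\alpha>2$. This implies E3.

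### 3.1. Asymptotic normality

**Theorem 3.1** (Theorem 3.2 of ZW). *Assume A1, A6–A8, B1, B3, B4 and E1–E3, with the conventions S1–S3. Let $\hat\theta$ satisfy (2.2) and, as in ZW, $\hat\theta=\theta_N+o_p(1)$. Then*

$$
n_B^{1/2}(\hat\theta-\theta_N)=-\Sigma_2\Gamma_2^\top W_2^{-1}\,n_B^{1/2}\hat{\mathbb U}_N(\theta_N,\varphi_N)+o_p(1)\xrightarrow{\mathcal L}N(0,V_2),
$$

*where $V_2=\Sigma_2\Gamma_2^\top W_2^{-1}\Omega W_2^{-1}\Gamma_2\Sigma_2$.*

### 3.2. Hypothesis testing

**Theorem 3.2** (Theorem 3.3 of ZW). *Under the assumptions of Theorem 3.1,*

$$
T_N(\theta_N)\xrightarrow{\mathcal L}Q^\top\Delta Q,\qquad Q\sim N(0,I_r),\qquad
\Delta=\Omega^{1/2}W_2^{-1}\Gamma_2\Sigma_2\Gamma_2^\top W_2^{-1}\Omega^{1/2}.
$$

**Corollary 3.1.** *If in addition $\Omega-W_2\to0$, then $V_2=\Sigma_2$ and $T_N(\theta_N)\xrightarrow{\mathcal L}\chi^2_p$.*

**Remark 3.1.** Apart from (3.1), the only conditions of ZW that enter the proof are A6(i), A7, B1(i), B3(i), and B4 with $\varphi'=\varphi_N$. Conditions E1–E3 are needed at just three points: $\theta_N$, $\theta_N+n_B^{-1/2}h^*$ and $\hat\theta$.

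## 4. Illustrative Examples

This section concerns only the status of E1–E3 and is not used in the proof. The first example shows that they hold in the main application of ZW. The second shows that they cannot be removed.

**Example 1 (Lorenz curves and quantile shares).** For the Lorenz ordinate at level $\tau$, the nuisance $\varphi_N$ is the population $\tau$-quantile. The augmented function of ZW can be written as

$$
\psi(z,\theta,\varphi)=m_\tau(z,\varphi)-\theta z,\qquad m_\tau(z,t)=\min(z-t,0)+\tau t.
$$

Assume A7 and A8(i), that $\varphi_N$ is bounded, that $\hat\varphi-\varphi_N=o_p(1)$, and that $Z$ has bounded population moments of some order above four. Then E1–E3 hold.

To see this, let $\mathbb Gf$ be $n_B^{1/2}$ times the error of the Horvitz–Thompson estimator of the population mean of $f(Z)$. Put $k_s(z)=\tau-I(z\le s)$, so that $m_\tau(z,t')-m_\tau(z,t)=\int_t^{t'}k_s(z)\,ds$. Choose $\delta_N\to0$ with $|\hat\varphi-\varphi_N|\le\delta_N$ w.p.a.1. On that event the left side of E1 is at most

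$$
\int_{\varphi_N-\delta_N}^{\varphi_N+\delta_N}|\mathbb Gk_s|\,ds+|\bar\theta-\theta_N|\,|\mathbb GZ|
$$

in absolute value. By A8(i), $\sup_sE|\mathbb Gk_s|=O(1)$ and $\mathbb GZ=O_p(1)$. Both terms are therefore $o_p(1)$.

Next, $|\psi(Z_i,\theta_N,\varphi_N)|\le C(1+|Z_i|)$. Moving to $(\bar\theta,\hat\varphi)$ changes $\psi$ by at most $o_p(1)(1+|Z_i|)$, uniformly in $i$. By A7(ii) and Markov's inequality, $\sum_{i\in\mathcal S}(1+|Z_i|)^4=O_p(n_B)$. These bounds give E3 and $\hat W_N(\bar\theta,\hat\varphi)-\hat W_N(\theta_N,\varphi_N)=o_p(1)$. Finally, $\hat W_N(\theta_N,\varphi_N)$ is a Horvitz–Thompson estimator of $W_2$, with variance $O(n_B^{-1})$ by A8(i). This gives E2.

For a quantile share, $\psi=m_{\tau_2}(z,\varphi_2)-m_{\tau_1}(z,\varphi_1)-\theta z$, and the same bounds apply term by term.

**Example 2 (None of E1–E3 can be omitted).** Let $n$ be even. The population consists of the $N=2n$ values $Z=(j,y)$ with $1\le j\le n$ and $y=\pm1$. Draw one unit at random from each stratum $j$, independently. Then $\pi_i=1/2$, $n_B=n$, and the sampled $y_1,\dots,y_n$ are independent random signs with mean $\bar y$.

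Condition A7 is clear. The variance of a Horvitz–Thompson mean is $n^{-1}$ times the average within-stratum variance, which gives A8(i). Lyapunov's theorem gives A8(ii).

Take $\Theta=[-1,1]$ and $\varphi=(\mu,f)$, with $\mu$ real and $f$ a bounded function of $j$. Let $\theta_N=0$, $\varphi_N=(0,0)$, $\hat\mu=\bar y$, and

$$
g=\mu-\theta+b(Z,f),\qquad \Xi=y-\mu,\qquad \psi=y-\theta+b(Z,f).
$$

In each case below, $b(\cdot,f)$ has population mean zero for every $f$, $b(\cdot,0)$ is bounded and constant within strata, and $\|\hat f\|_\infty=O(n^{-1/3})$. Hence $\mathbb U_N=\mathbb U=-\theta$ and $\Omega=1$, and A1, A6, B1, B3(i), B4 and S1–S3 hold.

The criterion $\ell_N$ is nonnegative and vanishes exactly at the root of $\hat{\mathbb U}_N(\cdot,\hat\varphi)$. This root lies in $\Theta$ w.p.a.1, and we take it as $\hat\theta$. In cases (a) and (b) let $\rho(t)=-t-t^2/2$, so that $T_N(0)=n\hat{\mathbb U}_N(0,\hat\varphi)^2/\hat W_N(0,\hat\varphi)$.

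*(a) Only E1 fails.* Let $b=y\sin f(j)$, with $\hat f(j)=n^{-1/3}y_j$ for $j\le n$ and $\hat f(j)=0$ otherwise. The variance in B3(ii) is $n^{-2}\sum_j\{\sin f(j)-\sin f'(j)\}^2\le4\delta/n$. The sampled values of $\psi$ at $\hat\varphi$ are $y_j-\theta+\sin(n^{-1/3})$, so E2 and E3 hold with $W_2=1$. The estimator $\hat\theta=\bar y+\sin(n^{-1/3})$ is consistent, but $n^{1/2}\hat\theta$ and $T_N(0)$ tend to infinity in probability. Both theorems fail, although $\psi$ is bounded and Lipschitz.

*(b) Only E2 fails.* Let $b=(-1)^jI\{f(1)\ne0\}$ and $\hat f\equiv(2/n)^{1/2}$. Then $\hat{\mathbb U}_N(\theta,\varphi)=\bar y-\theta$ for every $\varphi$, so B3(ii) and E1 hold and $\hat\theta=\bar y$. Condition E3 holds because $\psi$ is bounded. Here $W_2=1$, while $\hat W_N(0,\hat\varphi)\to2$ in probability. Thus $T_N(0)\xrightarrow{\mathcal L}Q^2/2$, and not $Q^2$.

*(c) Only E3 fails.* Let $b=(-1)^j$ if $f(1)=0$, and $b=(-1)^jI(j\le2)/f(1)$ otherwise. Take $\hat f\equiv(2/n)^{1/2}$. As in (b), B3(ii) and E1 hold and $\hat\theta=\bar y$. Now $W_2=2$ and $\hat W_N(\bar\theta,\hat\varphi)\to2$ in probability, so E2 holds. Also $n^{-2}\sum_{i\in\mathcal S}\psi(Z_i,0,\hat\varphi)^4\to1/2$. For $\rho(t)=-t-t^2/2-t^4$, the continuous mapping theorem gives

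$$
T_N(0)\xrightarrow{\mathcal L}2\max_t\big(Qt-t^2-t^4/2\big).
$$

For $Q\neq0$ this is strictly smaller than $Q^2/2$, the limit asserted by Theorem 3.2.

Case (a) is a design-based version of the overfitting bias described by Chernozhukov et al. (2018). Escanciano and Gazzei (2026) give a related example outside survey sampling.

## 5. Survey Designs

The hypothesis $\Omega-W_2\to0$ of Corollary 3.1 concerns only the design variance of a linear statistic. Write $\psi_i=\psi(Z_i,\theta_N,\varphi_N)$.

Under probability proportional to size (PPS) sampling with replacement, sums over $\mathcal S$ run over $n_B$ independent draws, each selecting unit $i$ with probability $\pi_i/n_B$. A single draw of $\pi_i^{-1}\psi_i$ has mean zero and variance $n_B^{-1}\sum_{i=1}^N\pi_i^{-1}\psi_i^{\otimes2}$. Hence $\Omega=W_2$.

Under Poisson sampling, $W_2-\Omega=n_BN^{-2}\sum_{i=1}^N\psi_i^{\otimes2}$. Its norm is at most $\|W_2\|\max_i\pi_i$, which tends to zero by A7(ii) when $n_B/N\to0$.

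These are the two designs worked out by ZW. For other PPS designs without replacement and with negligible sampling fractions, they take $\Omega-W_2\to0$ from Zhao et al. (2022). We do not re-examine that approximation. Wherever it holds, Corollary 3.1 gives their Corollaries 3.1 and 3.2.

## 6. Discussion

Our proof keeps two elementary parts of the usual argument: a Taylor expansion of the criterion, and its maximization by concavity at two explicit parameter values. Inequality (B.4) replaces all of the following:

- the existence and order of the multiplier at $\hat\theta$;
- the two-pass bound on $\hat{\mathbb U}_N(\hat\theta,\hat\varphi)$;
- the separate proof of root-$n_B$ consistency;
- the first-order conditions and block matrix inversion for the auxiliary saddle point;
- the transfer from that saddle point to the estimator and its multiplier, a step that ZW do not write out.

Since no shrinking multiplier is used, the exponent $\alpha>2$ and the global envelope for $\psi$ are not needed either.

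Consistency is a hypothesis here, exactly as in the two theorems of ZW. We have not treated their separate results on consistency, restricted estimation and variance estimation. For infinite-dimensional nuisance classes, E1 has to be checked for the design at hand. Han and Wellner (2021) provide tools for this, which should be read with the correction by Popov (2026).

## Appendix A. Regularity Conditions

The following conditions of ZW originate in Zhao et al. (2020). Let $U_N$ be the population mean of $g$, and let $D$ be the pathwise derivative in $\varphi$ of its limit, taken at $(\theta_N,\varphi_N)$.

**A1.** $\Theta$ is compact, $\Psi$ is a vector space containing $\varphi_N$, and $\theta_N$ is the only root of $U_N(\cdot,\varphi_N)$.

**A6.** (i) $\|\hat\varphi-\varphi_N\|_\Psi=o_p(n_B^{-1/4})$. (ii) $D[\hat\varphi-\varphi_N]=N^{-1}\sum_{i\in\mathcal S}\pi_i^{-1}\Xi(Z_i,\theta_N,\varphi_N)+o_p(n_B^{-1/2})$. Here $\Xi$ has bounded fourth population moments, and the leading term is asymptotically normal with mean zero and variance $O(n_B^{-1})$.

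**A7.** (i) $n_B=O(N^\beta)$ for some $\beta\in(1/2,1]$. (ii) There are positive constants with $c_1<N\pi_i/n_B<c_2$.

**A8.** (i) For a variable with bounded population moments of some order above two, the variance of its Horvitz–Thompson mean is at most $c_0/n_B$ times its population variance. (ii) If the fourth moments are bounded, the error of this mean is asymptotically normal with mean zero and variance $O(n_B^{-1})$.

## Appendix B. Technical Details and Proofs

The assumptions of Theorem 3.1 are in force. By S1 and (3.1), the vectors $\xi$, $h^*$ and $e$ are $O_p(1)$. For large $N$, the singular values of $G$ and $W_2$ are bounded away from zero and infinity.

**Lemma 1.** *Let $\bar\theta\in\Theta$ satisfy $\bar\theta-\theta_N=o_p(1)$, put $\bar h=n_B^{1/2}(\bar\theta-\theta_N)$, and let $R=O_p(1)$. Then*

$$
\sup_{\|\lambda\|\le R}\Big|F(\bar\theta,\lambda)-\lambda^\top(\xi+G\bar h)+\tfrac12\|\lambda\|^2\Big|=o_p(1+\|\bar h\|).
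$$

*Proof.* Choose $\delta_N\to0$ such that $(\bar\theta,\hat\varphi)\in\Theta(\delta_N)\times\Psi(\delta_N)$ w.p.a.1, and write

$$
\begin{aligned}
&\hat{\mathbb U}_N(\bar\theta,\hat\varphi)-\hat{\mathbb U}_N(\theta_N,\varphi_N)-\Gamma_2(\bar\theta-\theta_N)\\
&\quad=\big[(\hat{\mathbb U}_N-\mathbb U_N)(\bar\theta,\hat\varphi)-(\hat{\mathbb U}_N-\mathbb U_N)(\theta_N,\varphi_N)\big]\\
&\qquad+\big[(\mathbb U_N-\mathbb U)(\bar\theta,\hat\varphi)-(\mathbb U_N-\mathbb U)(\theta_N,\varphi_N)\big]\\
&\qquad+\big[\mathbb U(\bar\theta,\hat\varphi)-\mathbb U(\bar\theta,\varphi_N)\big]\\
&\qquad+\big[\mathbb U(\bar\theta,\varphi_N)-\mathbb U(\theta_N,\varphi_N)-\Gamma_2(\bar\theta-\theta_N)\big].
\end{aligned}
$$

Multiply by $n_B^{1/2}$. The first bracket becomes $o_p(1+\|\bar h\|)$ by E1. The second becomes $o_p(1)$ by B3(i) and $n_B=O(N)$. The third becomes $o_p(1)$ by B4 and A6(i). The fourth is at most $o_p(1)\|\bar h\|$ in norm, by S2 and the mean value inequality.

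Write $x_i=x_i(\bar\theta)$. The bounds just obtained, together with E2, give

$$
\sum_{i\in\mathcal S}x_i=\xi+G\bar h+o_p(1+\|\bar h\|),\qquad
\sum_{i\in\mathcal S}x_i^{\otimes2}=I_r+o_p(1+\|\bar h\|).\tag{B.1}
$$

By E3 and A7(ii), $m=\max_{i\in\mathcal S}\|x_i\|=o_p(1)$.

Taylor's theorem gives $|\rho(-t)-\rho(0)-t+t^2/2|\le\omega(a)t^2$ for $|t|\le a$, where $\omega(a)\to0$ as $a\to0$. Take $t=\lambda^\top x_i$ and sum over $i$. Then w.p.a.1, for all $\|\lambda\|\le R$,

$$
\Big|F(\bar\theta,\lambda)-\lambda^\top\sum_{i\in\mathcal S} x_i+\tfrac12\lambda^\top\Big(\sum_{i\in\mathcal S} x_i^{\otimes2}\Big)\lambda\Big|
\le\omega(Rm)\,R^2\,\Big\|\sum_{i\in\mathcal S} x_i^{\otimes2}\Big\|.\tag{B.2}
$$

Since $\omega(Rm)=o_p(1)$, substituting (B.1) into both sides of (B.2) proves the lemma. $\square$

**Lemma 2.** *If moreover $\bar h=O_p(1)$, then $\ell_N(\bar\theta)=\frac12\|\xi+G\bar h\|^2+o_p(1)$.*

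*Proof.* Put $s=\xi+G\bar h$ and apply Lemma 1 with $R=\|s\|+1$. On the ball $\|\lambda-s\|\le1$, the function $F(\bar\theta,\lambda)$ differs from $\frac12\|s\|^2-\frac12\|\lambda-s\|^2$ by at most some $\varepsilon=o_p(1)$. When $\varepsilon<1/4$, its value at the centre exceeds all its values on the boundary. By concavity, the value at the centre then also exceeds all values outside the ball. So the supremum may be taken over the ball, and $|\ell_N(\bar\theta)-\frac12\|s\|^2|\le\varepsilon$. $\square$

**Proof of Theorems 3.1 and 3.2.** Let $v$ and $u$ be as in (2.5) and (2.6). Both are orthogonal to $e$, and $u^\top v=(1+\|v\|)\|u\|^2$. Therefore

$$
(e+u)^\top(e+v)-\tfrac12\|e+u\|^2
=\tfrac12\|e\|^2+u^\top v-\tfrac12\|u\|^2
\ge\tfrac12\|e\|^2+\tfrac12(1+\|v\|)\|u\|^2.\tag{B.3}
$$

Apply Lemma 1 at $\hat\theta$ with $R=\|e\|+1$. Its error is $o_p(1+\|v\|)$, because $\|\hat h\|\le\|h^*\|+C\|v\|$ and $h^*=O_p(1)$.

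By S2, $\theta^*=\theta_N+n_B^{-1/2}h^*$ lies in $\Theta$ w.p.a.1; redefine it as $\theta_N$ otherwise. Apply Lemma 2 at $\theta^*$. Combining the two lemmas with (B.3) and (2.2), we obtain w.p.a.1

$$
\begin{aligned}
\tfrac12\|e\|^2+(1+\|v\|)\big\{\tfrac12\|u\|^2+o_p(1)\big\}
&\le F(\hat\theta,e+u)\le\ell_N(\hat\theta)\\
&\le\ell_N(\theta^*)+o_p(1)=\tfrac12\|e\|^2+o_p(1).
\end{aligned}\tag{B.4}
$$

Cancel $\frac12\|e\|^2$ at the two ends and divide by $1+\|v\|$. This gives $u=o_p(1)$, and hence $v=u/(1-\|u\|)=o_p(1)$. It follows that $\hat h=h^*+o_p(1)$. By (2.4),

$$
h^*=-\Sigma_2\Gamma_2^\top W_2^{-1}\,n_B^{1/2}\hat{\mathbb U}_N(\theta_N,\varphi_N),
$$

so Theorem 3.1 follows from (3.1).

Both ends of (B.4) are now $\frac12\|e\|^2+o_p(1)$, and therefore so is $\ell_N(\hat\theta)$. Lemma 2 at $\theta_N$ gives $\ell_N(\theta_N)=\frac12\|\xi\|^2+o_p(1)$. By (2.4) and Pythagoras' theorem,

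$$
T_N(\theta_N)=\|\xi\|^2-\|e\|^2+o_p(1)=\xi^\top G(G^\top G)^{-1}G^\top\xi+o_p(1).
$$

Since $\xi\xrightarrow{\mathcal L}W_2^{-1/2}\Omega^{1/2}Q$ and $(G^\top G)^{-1}=\Sigma_2$, Theorem 3.2 follows. $\square$

**Proof of Corollary 3.1.** When the limits of $\Omega$ and $W_2$ agree, $V_2=\Sigma_2\Sigma_2^{-1}\Sigma_2=\Sigma_2$. Also $\Delta=G(G^\top G)^{-1}G^\top$ is an orthogonal projection of rank $p$, so $Q^\top\Delta Q\sim\chi_p^2$. $\square$
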